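# Competitive Algorithms for Evacuation Route Planning with Unknown Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evacuation plan suggests a route to every person in a building. In the behavior model of Mishra, Mazumdar and Pal, a person obeys with probability $\alpha$ and otherwise takes the shortest path. Their planner must be told $\alpha$. We ask how much time is lost when $\alpha$ is unknown. We treat people as a divisible flow that may wait at nodes. The routes are fixed in advance, and the movement along them is timed optimally.

We show that every network, with any number of sources and exits, has one plan that is within the golden ratio $\varphi=1.618\ldots$ of the optimum for all $\alpha$ simultaneously. The constant is tight, and ratio $\varphi+\varepsilon$ can be achieved in polynomial time. With a single source and a single sink, a random choice between two plans gives the tight ratio $4/3$. If the disobedient people split among $k$ known habits in unknown proportions, the tight ratio is $2-1/k$ for $k\ge5$. If an additive term independent of the number of people is allowed, we determine the tight ratio for every $k$.

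## 1 Introduction

A route planner can shorten an evacuation by sending some people on detours. In a real emergency, some of them will refuse and head for the nearest exit. Mishra, Mazumdar and Pal [9] model this by a single number, the probability $\alpha$ that a person follows the suggested route. They show how to compensate for it: the smaller $\alpha$ is, the more people should be told to take a detour.

The difficulty is that the suggestions are made before anyone has seen the crowd react, and a drill need not reveal how people behave in a fire. A planner who overestimates $\alpha$ overloads the shortest path. A planner who underestimates it leaves that path idle. So we ask: *is there one plan that is good for every $\alpha$, and how good can it be?*

We compare a fixed plan with the best plan for the true $\alpha$. On both sides, people form a divisible flow, may wait at nodes, and are timed optimally along the routes they actually take. Thus disobedience concerns the choice of route only. The value of $\alpha$ is the same at all sources.

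We call the routing used by disobedient people a *habit*. We also allow $k$ habits with unknown shares, such as "nearest exit", "main staircase" and "the way I came in". Put

$$\rho_1=\frac43,\qquad \rho_2=\frac{5+4\sqrt2}{7}=1.522\ldots,\qquad \rho_k=2-\frac1k\quad(k\ge3).$$

The table lists the worst-case ratios that we prove. Here $n$ is the number of nodes and $\tau_{\max}$ is the largest travel time of an edge.

| Setting | Lower bound | Upper bound | Theorem |
|---|---|---|---|
| One habit | $\varphi$ | $\varphi$ | 2, 3 |
| Shortest path habit, single source and sink, randomized plan | $4/3$ | $4/3$ | 4 |
| $k$ habits, additive term $(n-1)\tau_{\max}$ allowed | $\rho_k$ | $\rho_k$ | 5 |
| $k\ge5$ habits | $2-1/k$ | $2-1/k$ | 6 |
| $k=2,3,4$ habits | $\varphi,\ 5/3,\ 7/4$ | $1.668,\ 1.703,\ 1.751$ | 6 |

Only the last row has a gap. For the fixed system of paths used in [9], we also give a closed formula with ratio at most $4/3$ (Theorem 1).

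## 2 Related Work

Evacuation is usually modeled by flows over time, which are surveyed by Skutella [13]. Fleischer and Skutella [4] gave an approximation scheme for quickest multicommodity flows, based on condensed time-expanded networks. We use their technique to solve the problem for a known $\alpha$ (Lemma 3).

Lu et al. [6] introduced the Capacity Constrained Route Planner. Min and Neupane [8] introduced the *combined evacuation time* ($CET$) of a set of edge-disjoint paths. Both assume that everybody obeys.

Mishra et al. [9] extended $CET$ to *virtually edge-disjoint* paths, each of which owns a part of the capacity of its edges. They proposed the behavior model studied here, and balanced the expected loads on such paths for one source and a known $\alpha$. This is the closest earlier work. Mazumdar et al. [7] allow much more general behavior, but their behavior model is again part of the input.

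Guo et al. [5] study route recommendation with unknown compliance, where a noncompliant traveler takes a default shortest route. They learn compliance from observations over a sequence of decision epochs. In our problem all routes are suggested before anything is observed.

In Stackelberg routing [11], a known fraction of the traffic is controlled and the rest reaches an equilibrium. In oblivious routing [10], one routing must serve all demands, but all traffic follows it. We are not aware of an earlier competitive ratio for evacuation with unknown compliance.

Our two smallest constants are familiar from online scheduling. The trade-off that gives $4/3$ on two parallel edges also occurs in fractional load balancing on two hierarchical machines [1, 2]. Dürr et al. [3] obtained $\varphi$ and $4/3$ for makespan scheduling with testing, where each job offers a choice between two options. Our lower bound of $\varphi$ builds a similar choice into the Braess graphs of Roughgarden [12]. Our main contribution is the upper bounds, which hold in arbitrary networks.

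## 3 Problem Definition and Model

The building is a directed graph $G=(V,E)$ with $n$ nodes. An edge $e$ has a capacity $c(e)>0$ and a travel time $\tau(e)\ge0$. We write $c_{\min}$ for the smallest capacity and $c(E)$ for the sum of all capacities. Each source $s$ holds $p_s>0$ people, and $p=\sum_s p_s$. Exits are distinct from sources, and every source can reach an exit.

A *route* $P$ is a simple path from a source to an exit. Its transit time $T(P)$ is the sum of its travel times. Its capacity $C(P)$ is the minimum of its edge capacities.

**Definition 1.** A *load* $\ell$ assigns a number $\ell_P\ge0$ to every route. A *plan* is a load in which the routes from each source $s$ carry $p_s$ people in total.

**Definition 2.** A *schedule* of $\ell$ with horizon $T$ gives an inflow rate $f_{P,e}(\theta)\ge0$, zero for $\theta<0$, for each route $P$ and edge $e\in P$. With $F_{P,e}(\theta)=\int_{-\infty}^\theta f_{P,e}$, we require the following for all $\theta$.

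1. $\sum_P f_{P,e}(\theta)\le c(e)$ and $F_{P,e}(\infty)=\ell_P$.
2. $F_{P,e'}(\theta+\tau(e))\le F_{P,e}(\theta)$ if $e'$ follows $e$ on $P$.
3. $F_{P,e}(T-\tau(e))=\ell_P$ if $e$ is the last edge of $P$.

The *evacuation time* $M(\ell)$ is the infimum of the positive horizons of schedules of $\ell$.

Condition 2 permits unlimited waiting at nodes. Let $\kappa(\ell)=\max_e\sum_{P\ni e}\ell_P/c(e)$ be the *congestion* of $\ell$. Let $T_{\max}(\ell)$ be the largest transit time of a route used by $\ell$. Then

$$\max\{\kappa(\ell),T_{\max}(\ell)\}\le M(\ell)\le\kappa(\ell)+T_{\max}(\ell).\tag{1}$$

The lower bound is immediate. For the upper bound, feed each route at rate $\ell_P/\kappa(\ell)$ and let nobody wait on the way.

**Definition 3.** A *habit* is a fixed plan $h$. Let $\beta=1-\alpha$ be the disobedient fraction. A plan $x$ produces the load

$$L(x,\beta)=(1-\beta)x+\beta h.$$

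We write $M(x,\beta)=M(L(x,\beta))$ and $OPT(\beta)=\inf_x M(x,\beta)$.

In [9] the habit is the shortest path. As in that paper, we work with expected loads. Section 5.2 bounds the effect of random fluctuations for a single source.

**Definition 4.** A plan $x$ is *$\rho$-competitive* if $M(x,\beta)\le\rho\,OPT(\beta)$ for all $\beta\in[0,1]$. A random plan is $\rho$-competitive if $\mathbb E\,M(x,\beta)\le\rho\,OPT(\beta)$ for every fixed $\beta$.

## 4 The Single Habit Problem

### 4.1 Limitation of Planning for a Guessed Compliance

Take $p=1$ and two parallel edges with travel time zero and capacities $\xi$ and $1-\xi$. Let the habit use the first edge. Then $OPT(0)=OPT(\xi)=1$.

The optimal plan for $\beta=\xi$ suggests the second edge to everybody. If everybody obeys, it takes time $1/(1-\xi)$, which is unbounded as $\xi\to1$. The optimal plan for $\beta=0$ takes time $2-\xi$ when $\beta=\xi$, which tends to $2$ as $\xi\to0$.

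### 4.2 A Formula When We Are Given Virtually Edge-Disjoint Paths

We begin with the setting of [9], in continuous time. There is one source, and there are paths $P_1,\dots,P_q$ with reserved capacities $C_i$ and transit times

$$T_1\le\dots\le T_q\le CET=\frac{p+\sum_iC_iT_i}{\sum_iC_i}.$$

A load $\ell_i>0$ on $P_i$ is cleared at time $T_i+\ell_i/C_i$, and the habit uses $P_1$. Every plan on these paths needs time at least

$$T^*(\beta)=\max\{CET,\ T_1+\beta p/C_1\},$$

and [9] attains this value when $\beta$ is known.

**Theorem 1.** *Let $\xi=C_1(CET-T_1)/p$ and $\rho=1/(1-\xi+\xi^2)\le4/3$. The plan*

$$x_1=\rho\,\xi^2p,\qquad x_i=\rho\,C_i(CET-T_i)\quad(i\ge2)$$

*finishes by time $\rho\,T^*(\beta)$ for every $\beta$.*

*Proof.* We have $0<\xi\le1$, so $\rho\ge1$. The $x_i$ sum to $\rho p(\xi^2+1-\xi)=p$. For $i\ge2$, path $P_i$ carries at most $x_i$ people and is cleared by time $\rho\cdot CET$.

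Path $P_1$ carries the fraction $\beta+(1-\beta)\rho\xi^2$ of the people. As a function of $\beta$, this has slope in $[0,1]$ and equals $\rho\xi$ at $\beta=\xi$. So it is at most $\rho\max\{\xi,\beta\}$, and $P_1$ is cleared by time $\rho\,T^*(\beta)$. ∎

### 4.3 An Observation on Mixing Schedules

In a general network, disobedient people also delay people on other routes, and the best routes change with $\beta$. Moreover, $M$ is not convex, since any positive load on a long route forces a long evacuation. The next lemma takes the place of convexity.

**Lemma 1.** *If $\ell\le\sum_ia_i\ell^i$ for finitely many loads $\ell^i$ and numbers $a_i\ge0$, then*

$$M(\ell)\le\max\Big\{\max_iM(\ell^i),\ \sum_ia_iM(\ell^i)\Big\}.$$

*Proof.* A schedule with horizon $T$ can be stretched by any factor $\lambda\ge1$, by replacing each $F(\theta)$ with $\lambda F(\theta/\lambda)$. The rates still respect the capacities. Condition 2 holds because

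$$F_{P,e'}\big((\theta+\tau(e))/\lambda\big)\le F_{P,e'}\big(\theta/\lambda+\tau(e)\big)\le F_{P,e}(\theta/\lambda).$$

Condition 3 holds for horizon $\lambda T$, because $T-\tau(e)/\lambda\ge T-\tau(e)$. So stretching multiplies both the load and the horizon by $\lambda$.

Take any $T_i>M(\ell^i)$ and put $T=\max\{\max_iT_i,\sum_ia_iT_i\}$. Stretching gives a schedule of $(T/T_i)\ell^i$ with horizon $T$. Add these schedules with weights $a_iT_i/T$, whose sum is at most $1$. The result is a schedule of $\sum_ia_i\ell^i$ with horizon $T$. Scale down each route to obtain $\ell$, and let $T_i\to M(\ell^i)$. ∎

In particular, $M$ is monotone and subadditive, and $M(a\ell)\le aM(\ell)$ for $a\ge1$. If $\ell^i\to\ell$ and $\varepsilon>0$, then $\ell\le(1+\varepsilon)\ell^i$ for large $i$. So $M$ is lower semicontinuous, and $OPT(\beta)$ is attained.

**Observation 1.** *$OPT$ is nondecreasing, $OPT(\beta)\ge M(\beta h)$, and $OPT(\beta)\ge p/c(E)$.*

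Indeed, for $\gamma<\beta$ we have $L(x,\beta)=L(x',\gamma)$, where $x'=\big((1-\beta)x+(\beta-\gamma)h\big)/(1-\gamma)$ is a plan. The other two claims follow from monotonicity and (1).

**Remark 1.** By subadditivity, an optimal plan for $\beta=0$ is $2$-competitive. Section 4.1 shows that this cannot be improved for that plan.

**Lemma 2.** *Let $A,B>0$. If $M(\ell)\le A$, $T_{\max}(\ell')\le A$ and $\kappa(\ell')\le B$, then $M(\ell+\ell')\le A+B+\sqrt{AB}$.*

*Proof.* Let $\lambda=\sqrt{A/B}$. By (1), $M(\lambda\ell')\le A+\sqrt{AB}$. Apply Lemma 1 to $\ell+\lambda^{-1}(\lambda\ell')$. ∎

### 4.4 Our Algorithm

The algorithm starts from a table of solutions for known values of $\beta$. It tries to certify from this table that the plan for full obedience is always good enough. If this fails at some value $\gamma$, it returns the plan for $\gamma$. We will see that *any* such $\gamma$ works.

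> **Algorithm 1: Compliance Oblivious Route Planner**
>
> **Input:** A set $\Gamma\subseteq[0,1]$ containing $0$. For each $\beta\in\Gamma$, a plan $x^\beta$ and a number $S_\beta\ge M(x^\beta,\beta)$, with $S_\beta$ nondecreasing in $\beta$.
>
> **Output:** A plan.
>
> 1. Call $\gamma\in\Gamma\setminus\{0\}$ *safe* if there is $\beta\in\Gamma$ with $\beta\ge\gamma$, $\ S_\beta\le\varphi S_\gamma$ and $(1-\gamma)S_0+\frac\gamma\beta S_\beta\le\varphi S_\gamma$.
> 2. If every $\gamma\in\Gamma\setminus\{0\}$ is safe, return $x^0$.
> 3. Otherwise, return $x^\gamma$ for any $\gamma>0$ that is not safe.

### 4.5 Running Time Analysis

Assume that the data are rational and that $h$ is given as a list of routes with their loads. For $0<\varepsilon\le1/2$, put $\beta_0=\varepsilon^2c_{\min}/c(E)$. Let $\Gamma_\varepsilon$ consist of $0$ and the numbers $\beta_0(1+\varepsilon)^i\le1$ for $i=0,1,\dots$. Its size is $O(\varepsilon^{-1}\log(1/\beta_0))$, and Algorithm 1 makes $O(|\Gamma_\varepsilon|^2)$ comparisons.

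It remains to fill the table. We repeat the argument of [4], to check that it keeps the disobedient people on their routes.

**Lemma 3.** *Given a rational $\beta$, we can find a plan $x$ and a number $S$ with $M(x,\beta)\le S\le(1+\varepsilon)OPT(\beta)$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $1/\delta$ be a positive integer. For a guess $T$, put $\Delta=\delta^2T/n$. Round the travel times up to multiples of $\Delta$, and multiply the capacities by $1+\delta$. Build the time-expanded network with layers of width $\Delta$, horizon $(1+2\delta)T$ and uncapacitated waiting edges. It has $O(n/\delta^2)$ layers.

Consider the following multicommodity flow problem in this network. One commodity has supplies $(1-\beta)p_s$ and may use all edges and exits. For each route $P$ of $h$, a commodity of size $\beta h_P$ must follow $P$, with waiting allowed. This is a linear program of polynomial size.

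Suppose that it is feasible. Decompose the first commodity into paths, and replace any cycle in $G$ by waiting. This gives a plan $x$ such that $L(x,\beta)/(1+\delta)$ has a schedule with horizon $(1+2\delta)T$. By Lemma 1, $M(x,\beta)\le(1+\delta)(1+2\delta)T$.

Conversely, let $T>OPT(\beta)$ and take a schedule of an optimal load with horizon $T$. Average it over all delays in $[0,\delta T]$. Then delay the flow of each route on its $j$-th edge by a further $(j-1)\Delta$. This leaves room for the rounded travel times, and everybody arrives by time $(1+\delta+\delta^2)T$.

The new rate into $e$ at time $\theta$ is at most $1/(\delta T)$ times the amount that originally entered $e$ during $[\theta-\delta T-n\Delta,\theta]$. So it is at most $(1+\delta)c(e)$. Integrating over each layer gives a feasible solution of the program.

Binary search between $p/c(E)$ and $2p/c_{\min}+n\tau_{\max}$ therefore finds a feasible $T\le(1+\delta)OPT(\beta)$. Choose $\delta=\Theta(\varepsilon)$ with $(1+\delta)^2(1+2\delta)\le1+\varepsilon$. ∎

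### 4.6 Analysis of Algorithm 1

**Lemma 4.** *The output $x$ of Algorithm 1 satisfies $M(x,\beta)\le\varphi S_\beta$ for all $\beta\in\Gamma$.*

*Proof.* Choose the unit of time so that $S_0=1$. Note that $M(\beta h)\le S_\beta$ for all $\beta\in\Gamma$.

Suppose that $\gamma$ is safe, with witness $\beta$. Applying Lemma 1 to

$$L(x^0,\gamma)=(1-\gamma)x^0+\frac\gamma\beta(\beta h)$$

gives $M(x^0,\gamma)\le\varphi S_\gamma$. This settles step 2.

Now suppose that $\gamma$ is not safe, and let $R=S_\gamma$. The test fails for $\beta=\gamma$, so $1-\gamma+R>\varphi R$. Hence $\gamma<1$, and the number $Q=R/(1-\gamma)$ satisfies

$$1\le Q<\frac1{\varphi-1}=\varphi.$$

Fix $\beta\in\Gamma$ and write $S=S_\beta$.

**Case 1: $\beta\le\gamma$.** Here $L(x^\gamma,\beta)\le L(x^\gamma,\gamma)/(1-\gamma)$. So $M(x^\gamma,\beta)\le Q<\varphi\le\varphi S$.

**Case 2: $\beta>\gamma$.** Put $\eta=\frac{\gamma(1-\beta)}{\beta(1-\gamma)}\in[0,1)$. Then

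$$L(x^\gamma,\beta)=\frac{1-\beta}{1-\gamma}L(x^\gamma,\gamma)+(1-\eta)\,\beta h.$$

Since $R\le S$, Lemma 1 gives $M(x^\gamma,\beta)\le\max\{S,W\}$, where $W=(1-\beta)Q+(1-\eta)S$.

**Case 2(a): $S>\varphi R$.** Then $W\le R+S\le(1/\varphi+1)S=\varphi S$.

**Case 2(b): $S\le\varphi R$.** As $\beta$ is not a witness for $\gamma$, we have $1-\gamma+\gamma S/\beta>\varphi R$. Multiplying by $(1-\beta)/(1-\gamma)$ gives $\eta S\ge(1-\beta)(\varphi Q-1)$. Therefore

$$W\le S+(1-\beta)\big(1-(\varphi-1)Q\big)\le S+(2-\varphi)\le\varphi S.$$

The last step uses $S\ge1$ and $2-\varphi\le\varphi-1$. ∎

**Theorem 2.** *For every network and every habit, there is a $\varphi$-competitive plan. For rational data and an explicitly listed habit, a $(\varphi+\varepsilon)$-competitive plan can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* For existence, apply Lemma 4 with $\Gamma=[0,1]$, optimal plans $x^\beta$ and $S_\beta=OPT(\beta)$.

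For the algorithm, fill the table on $\Gamma_\varepsilon$ by Lemma 3, and replace each $S_\beta$ by $\max_{\gamma\le\beta}S_\gamma$. Since $OPT$ is nondecreasing, we still have $S_\beta\le(1+\varepsilon)OPT(\beta)$. So the output $x$ has ratio at most $\varphi(1+\varepsilon)$ at the grid points.

If $\beta\ge\beta_0$, let $\gamma$ be the largest grid point not exceeding $\beta$. Then $L(x,\beta)\le(1+\varepsilon)L(x,\gamma)$, so the ratio at $\beta$ is at most $\varphi(1+\varepsilon)^2$.

If $0<\beta<\beta_0$, let $y$ be optimal for $\beta$ and put $A=OPT(\beta)$. We have

$$L(y,\beta_0)\le L(y,\beta)+\beta_0h,\qquad T_{\max}(h)\le A,\qquad\kappa(\beta_0h)\le\beta_0p/c_{\min}\le\varepsilon^2A.$$

By Lemma 2, $OPT(\beta_0)\le(1+\varepsilon+\varepsilon^2)A$. Also $L(x,\beta)\le L(x,\beta_0)/(1-\beta_0)$. So the ratio at $\beta$ is $\varphi+O(\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. ∎

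### 4.7 Lower Bound for the Competitive Ratio

**Theorem 3.** *For every $\rho<\varphi$, there is a single source single sink network, with the unique shortest path as the habit, in which no plan is $\rho$-competitive.*

*Proof.* Let $w\ge2$ be an integer, let $0<\varepsilon<1$, and put $p=w$ people at $s$. The network consists of:

- the path $s,a_1,b_1,a_2,b_2,\dots,a_w,b_w,t$, with all travel times zero;
- the edges $(s,a_i)$ for $i>1$ and $(b_i,t)$ for $i<w$, with travel time $\varepsilon$;
- a direct edge $(s,t)$, with travel time $\varphi$.

The $w$ edges $(a_i,b_i)$ are *narrow* and have capacity $1$. All other edges have capacity $w/\varepsilon$.

Sending one person along each path $s,a_i,b_i,t$ shows that $OPT(0)\le1+2\varepsilon$. For $\beta=\varphi/w$, suggesting the direct edge to everybody shows that $OPT(\beta)\le\varphi+\varepsilon$.

If a plan $x$ uses the direct edge, then $M(x,0)\ge\varphi$. If it does not, every obedient person crosses a narrow edge, and every disobedient person crosses all $w$ of them. The average load of a narrow edge is then at least $1-\beta+\beta w$, so $M(x,\beta)\ge1+\varphi-\varphi/w$. The ratio of every plan is therefore at least

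$$\min\Big\{\frac{\varphi}{1+2\varepsilon},\ \frac{1+\varphi-\varphi/w}{\varphi+\varepsilon}\Big\}.$$

This tends to $\varphi$ as $w\to\infty$ and $\varepsilon\to0$. ∎

## 5 Randomized Plans and Randomized Behavior

In this section there is a single source $s$ and a single sink, and the habit sends everybody along a shortest path $P_1$.

### 5.1 A Random Choice Between Two Plans

Delete the nodes that cannot be reached from $s$, and let $d(v)$ be the distance from $s$ to $v$. Replace each $\tau(v,v')$ by $\tau(v,v')+d(v)-d(v')\ge0$. Shifting the clock at each node $v$ by $d(v)$ is a bijection between old and new schedules, and it reduces the horizon of each nonzero load by $T(P_1)$. A plan that is $\rho$-competitive after this change is $\rho$-competitive before it.

So we may assume that $T(P_1)=0$. Then $M(ah)=aD$ for all $a\ge0$, where $D=p/C(P_1)$. Choose the unit of time so that $OPT(0)=1$. For $\beta\in[0,1)$ put

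$$u=\frac{D\beta}{1-\beta},\qquad g(u)=\frac{OPT(\beta)}{1-\beta},$$

and let $y^u$ be an optimal plan for $\beta$. By Observation 1, $g(0)=1$ and $g(u)\ge\max\{1,u\}$.

**Lemma 5.** *If $u$ corresponds to $\beta$, then for every $v\ge0$,*

$$\frac{M(y^v,\beta)}{1-\beta}\le g(v)+(u-v)^+.$$

*In particular, $g$ is nondecreasing and $1$-Lipschitz.*

*Proof.* Let $v$ correspond to $\gamma$. Put $a=(1-\beta)/(1-\gamma)$ and $R=OPT(\gamma)\le OPT(1)=D$.

If $\beta\le\gamma$, then $a\ge1$ and $L(y^v,\beta)\le aL(y^v,\gamma)$. So $M(y^v,\beta)\le aR=(1-\beta)g(v)$.

If $\beta>\gamma$, then $a<1$ and

$$L(y^v,\beta)=aL(y^v,\gamma)+\frac{(1-a)D}{R}\Big(\frac RDh\Big).$$

The two loads $L(y^v,\gamma)$ and $(R/D)h$ both have evacuation time $R$. By Lemma 1,

$$M(y^v,\beta)\le aR+(1-a)D=(1-\beta)\big(g(v)+u-v\big).$$

The last claim follows because $M(y^v,\beta)\ge OPT(\beta)$. ∎

**Theorem 4.** *For a single source, a single sink and a shortest path habit, some distribution on at most two plans is $4/3$-competitive. No smaller constant is possible for random plans.*

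*Proof.* Let $\hat g$ be the lower convex envelope of $g$ on $[0,4]$. Since $\hat g(0)=1$ and $\hat g(4)\ge4$, there is $\bar v\in(0,4)$ with $\hat g(\bar v)=4/3$. So there is a random variable $v$, with support $\{v_1,v_2\}$ and $v_1\le\bar v\le v_2\le4$, such that $\mathbb Ev=\bar v$ and $\mathbb Eg(v)=4/3$.

Let $J(u)=4/3+\mu(u-\bar v)$ be a supporting line of $\hat g$ at $\bar v$. Then $J\le g$ on $[0,4]$, with equality at $v_1$ and $v_2$. From $J(0)\le1$ we get $\mu\ge1/(3\bar v)$.

We use the random plan $y^v$. All plans are optimal for $\beta=1$. So by Lemma 5 it suffices to show that

$$H(u):=\tfrac43+\mathbb E(u-v)^+\le\tfrac43g(u)\qquad\text{for all }u\ge0.$$

**Case 1: $u\le v_1$.** Here $H(u)=4/3$ and $g(u)\ge1$.

**Case 2: $u\ge4$.** Here $H(u)\le\frac43+u\le\frac43u\le\frac43g(u)$.

**Case 3: $v_2\le u\le4$.** Put $z=u-\bar v\ge0$, so that $H(u)=4/3+z$. Suppose that the claim fails. From $H(u)>\frac43u$ we get $z<4(1-\bar v)$. From $H(u)>\frac43J(u)$ we get $z(9\bar v-4)>4\bar v$. Together these give $(1-\bar v)(9\bar v-4)>\bar v$, that is, $(3\bar v-2)^2<0$. This is impossible.

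**Case 4: $v_1\le u\le v_2$.** Both $H$ and $J$ are affine on this interval. By Cases 1 and 3, $H\le\frac43J$ at its endpoints. So $H\le\frac43J\le\frac43g$ throughout.

The lower bound is the case $k=1$ of Lemma 7 below. ∎

### 5.2 From Expected Loads to Actual Loads

Let $p$ be an integer, and regard each person as one unit of flow. To carry out a plan $x$, suggest route $P$ to each person independently with probability $x_P/p$.

Let $Z$ be the set of people who disobey. It may have any distribution that is independent of the suggestions, so people may have different values of $\alpha$ or may disobey in groups. Even a planner who knows $Z$ needs time at least $OPT(|Z|/p)$.

**Lemma 6.** *Let $x$ be a $\rho$-competitive plan that uses $q$ routes, and put $\varepsilon=\sqrt{q/p}\cdot c(E)/c_{\min}$. The actual load $\ell$ satisfies*

$$\mathbb E[M(\ell)\mid Z]\le(\rho+\sqrt{\rho\varepsilon}+\varepsilon)\,OPT(|Z|/p).$$

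*Proof.* Condition on $Z$. Put $\beta=|Z|/p$ and $\ell'=(\ell-L(x,\beta))^+$. Each $\ell_P$ has mean $L(x,\beta)_P$ and variance at most $x_P$. Hence

$$\mathbb E\,\kappa(\ell')\le\sum_P\frac{\sqrt{x_P}}{c_{\min}}\le\frac{\sqrt{qp}}{c_{\min}}\le\varepsilon\,OPT(\beta).$$

Every route used by $\ell'$ is used by $L(x,\beta)$. Apply Lemma 2 with $A=\rho\,OPT(\beta)$ and $B=\kappa(\ell')$, the case $B=0$ being trivial. Then use Jensen's inequality. ∎

In a fixed network, the extra terms tend to zero as $p$ grows.

## 6 The Multiple Habit Problem

We return to arbitrary networks. There are now $k$ habits $h_1,\dots,h_k$. An unknown fraction $\beta_j\ge0$ of the people follows $h_j$, and the fraction $\alpha=1-\sum_j\beta_j\ge0$ obeys. So

$$L(x,\beta)=\alpha x+\sum_j\beta_jh_j.$$

The other definitions are unchanged. Since $L(x,\beta)$ is itself a plan, $OPT(\beta)\ge OPT(0)$. All plans are optimal when $\alpha=0$, so in the upper bounds we assume $\alpha>0$. We write $\mathbf e_j$ for the $j$-th unit vector.

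### 6.1 Lower Bound

**Lemma 7.** *For every $k$, there is a network of at most $k+1$ parallel edges with travel time zero, in which each habit is a single edge and no plan, even a random one, has ratio less than $\rho_k$.*

*Proof.* Let $\xi=1/(1+\sqrt k)$ for $k\le2$, and $\xi=1/k$ for $k\ge3$. Edges $1,\dots,k$ have capacity $\xi$, and habit $j$ uses edge $j$. Edge $0$ has capacity $1-k\xi$ and is omitted if this is zero. Let $p=1$.

By (1), $M=\kappa$, which is convex. So replacing a random plan by its mean does no harm. Also $OPT(0)=OPT(\xi\mathbf e_j)=1$.

Let $x$ be $(1+r)$-competitive. Taking $\beta=\xi\mathbf e_j$ gives $x_j\le r\xi/(1-\xi)$. Taking $\beta=0$ gives $x_0\le(1+r)(1-k\xi)$. The entries of $x$ sum to $1$, so

$$k\xi\le r\Big(\frac{k\xi}{1-\xi}+1-k\xi\Big).$$

This says that $r\ge k/(2\sqrt k+1)$ for $k\le2$, and $r\ge1-1/k$ for $k\ge3$. In both cases $1+r\ge\rho_k$. ∎

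### 6.2 Reserving Room for Every Habit

We first solve the problem with a norm in place of $M$. The idea is to find a plan that leaves room for an amount $z_j$ of each habit, for all $j$ at once.

Let $N$ be a norm on a finite-dimensional coordinate space that is monotone on nonnegative vectors. Let $Y$ be a nonempty compact convex set of nonzero nonnegative vectors, and let $h_1,\dots,h_k$ be nonzero and nonnegative. For $b\in\mathbb R^k_{\ge0}$ put

$$\Phi(b)=\min_{y\in Y}N\Big(y+\sum_jb_jh_j\Big),$$

and let $y(b)$ attain the minimum. The function $\Phi$ is continuous and nondecreasing, and $\Phi(b)\ge N(\sum_jb_jh_j)$.

**Lemma 8.** *Suppose that $0<r<1$ and*

$$r\ge1-\frac1k,\qquad1\le\sigma^*\le1+r,\qquad1+k\big(\sqrt{\sigma^*}-\sqrt r\big)^2\le\sigma^*.\tag{2}$$

*Then there is $x\in Y$ such that $N(x)\le\sigma^*\Phi(0)$ and $N(x+\sum_jb_jh_j)\le(1+r)\Phi(b)$ for all $b\ge0$.*

*Proof.* Scale $N$ so that $\Phi(0)=1$.

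**Part 1: Choosing the amounts.** For $\sigma\in[1,\sigma^*]$ define

$$z_j=\max_{u\ge0}\ u\Big(\frac{\sigma}{\Phi(u\mathbf e_j)}-r\Big).\tag{3}$$

The expression is positive for small $u>0$, and negative once $uN(h_j)>\sigma^*/r$. So the maximum is positive, and it is attained in a bounded range that does not depend on $\sigma$.

Call $(u_1,\dots,u_k)$ *$\sigma$-extremal* if each $u_j$ attains the maximum in (3). For such a tuple put

$$R_j=\Phi(u_j\mathbf e_j),\qquad\lambda_j=\frac\sigma{R_j}-r>0,\qquad\Lambda=\sum_j\lambda_j.$$

The pairs $(\sigma,u)$ with $u$ $\sigma$-extremal form a compact set, on which $\Lambda$ is continuous. For $\sigma=1$ we have $\Lambda\le k(1-r)\le1$.

Fix the largest $\sigma\in[1,\sigma^*]$ that has an extremal tuple with $\Lambda\le1$. If $\sigma<\sigma^*$, a limit from the right gives a $\sigma$-extremal tuple with $\Lambda\ge1$, and we choose between the two tuples at random so that $\mathbb E\Lambda=1$. Thus we have a random $\sigma$-extremal tuple such that

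- (a) $\mathbb E\Lambda=1$, or
- (b) $\mathbb E\Lambda\le1$ and $\sigma=\sigma^*$.

**Part 2: Building the plan.** Define the deterministic vector

$$x=(1-\mathbb E\Lambda)\,y(0)+\mathbb E\sum_j\lambda_j\,y(u_j\mathbf e_j)\in Y.$$

Since $\lambda_ju_j=z_j$ for every extremal tuple, the triangle inequality gives

$$N\Big(x+\sum_jz_jh_j\Big)\le W:=1-\mathbb E\Lambda+\mathbb E\sum_j\lambda_jR_j.$$

We claim that $W\le\sigma$. In case (a), $\lambda_jR_j=\sigma\lambda_j/(\lambda_j+r)$ is a concave function of $\lambda_j$, and the average of the $\mathbb E\lambda_j$ is $1/k$. Jensen's inequality gives $W\le\sigma/(r+1/k)\le\sigma$.

In case (b), we use

$$\lambda_j(R_j-1)=\sigma+r-rR_j-\frac\sigma{R_j}\le(\sqrt\sigma-\sqrt r)^2.$$

So $W\le1+k(\sqrt\sigma-\sqrt r)^2\le\sigma$ by (2). This proves the claim. In particular, $N(x)\le\sigma\le\sigma^*$.

**Part 3: Checking every $b$.** Put $\omega=\sigma/\Phi(b)-r$. Then $\omega\le\sigma^*-r\le1$. Since $\Phi(b_j\mathbf e_j)\le\Phi(b)$, equation (3) gives $z_j\ge\omega b_j$. Hence $b_j\le z_j+(1-\omega)b_j$, and

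$$N\Big(x+\sum_jb_jh_j\Big)\le\sigma+(1-\omega)N\Big(\sum_jb_jh_j\Big)\le\sigma+(1-\omega)\Phi(b)=(1+r)\Phi(b).\qquad∎$$

**Observation 2.** *Condition (2) holds with $1+r=\rho_k$, where $\sigma^*=1+r$ for $k\le2$ and $\sigma^*=1/r$ for $k\ge3$.*

For $k\le2$, we have $r=k/(2\sqrt k+1)\ge1-1/k$ and $\sqrt{1+r}-\sqrt r=(2\sqrt k+1)^{-1/2}$. For $k\ge3$, we have $1/r\le3/2\le1+r$ and $1+k(1-r)^2/r=1/r$. In both cases the last inequality of (2) is an equality.

### 6.3 Upper Bounds

**Theorem 5.** *For every network and any $k$ habits, there is a plan $x$ such that*

$$M(x,\beta)\le\rho_k\,OPT(\beta)+(n-1)\tau_{\max}\qquad\text{for all }\beta.$$

*For every $k$ the factor $\rho_k$ is best possible, even for random plans.*

*Proof.* Apply Lemma 8 with the parameters of Observation 2, the norm $N(\ell)=\kappa(|\ell|)$, and the set $Y$ of all plans. Taking $b=\beta/\alpha$ and multiplying by $\alpha$, we get

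$$\kappa(L(x,\beta))\le\rho_k\min_y\kappa(L(y,\beta))\le\rho_k\,OPT(\beta).$$

Now use (1). The factor is tight by Lemma 7, where $\tau_{\max}=0$. ∎

To remove the additive term, we use a norm that takes travel times into account.

**Lemma 9.** *Let $0<r<1$ and $\sigma^*$ satisfy (2), and put $\rho=1+r$. If $\sigma^*\le r\rho$, then every network with $k$ habits has a $\rho$-competitive plan.*

*Proof.* Choose the unit of time so that $OPT(0)=1$. Call a route *short* if $T(P)<\rho$, and call a load short if it uses only short routes.

Let $K$ be the set of short loads with $M(\ell)\le\rho$. By Lemma 1, it is convex and closed under decreasing coordinates. It is compact by (1) and lower semicontinuity, and by (1) it contains all sufficiently small short loads. Hence

$$N(\ell)=\rho\cdot\inf\{a>0:|\ell|/a\in K\}$$

is a monotone norm on the space of vectors indexed by short routes. It has two properties.

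- (i) If $M(\ell)<\rho$, then $\ell$ is short and $N(\ell)\le M(\ell)$. Indeed, for $\ell\ne0$, Lemma 1 gives $\rho\ell/M(\ell)\in K$.
- (ii) If $\ell\neq0$ is short and $\ell'$ is any load, then $M(\ell+\ell')\le\max\{\rho,N(\ell)+M(\ell')\}$. Indeed, $\ell$ is $N(\ell)/\rho$ times a member of $K$, and Lemma 1 applies.

Let $Y$ be the set of short plans. By (i), it is nonempty and $\Phi(0)\le1$. Apply Lemma 8, replacing each habit that is not short by an arbitrary member of $Y$. We obtain a plan $x$ with $N(x)\le\sigma^*\le r\rho$. Fix $\beta$ and let $S=OPT(\beta)\ge1$.

**Case 1: $S<\rho$.** By (i), an optimal plan for $\beta$ is short, and so is every habit with $\beta_j>0$. Moreover, $\alpha\Phi(\beta/\alpha)\le S$. Lemma 8 gives $N(L(x,\beta))\le\rho S$. By (ii), $M(x,\beta)\le\rho S$.

**Case 2: $S\ge\rho$.** The disobedient load $\ell'=\sum_j\beta_jh_j$ has $M(\ell')\le S$. By (ii),

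$$M(x,\beta)\le M(x+\ell')\le r\rho+S\le\rho S.\qquad∎$$

**Theorem 6.** *For $k\ge5$, every network with $k$ habits has a $(2-1/k)$-competitive plan, and this is best possible even for random plans. For $k=2,3,4$, the best ratio that deterministic plans can guarantee lies in $[\varphi,1.668]$, $[5/3,1.703]$ and $[7/4,1.751]$ respectively.*

*Proof.* For $k\ge5$, take $r=1-1/k$ and $\sigma^*=1/r$, as in Observation 2. Since $r\ge0.8$, we have $r^2(1+r)\ge1$. So $\sigma^*\le r\rho$, and Lemma 9 applies.

For $k=2,3,4$, take $\rho=1.668,\ 1.703,\ 1.751$ and $\sigma^*=r\rho$. The first two conditions of (2) are clear. The third reads $1+kr(\sqrt\rho-1)^2\le r\rho$. Its left sides are less than $1.114,\ 1.197,\ 1.315$ respectively, and its right sides are greater than these numbers.

The lower bounds come from Lemma 7, and for $k=2$ from Theorem 3 with $h_1=h_2$. ∎

## 7 Conclusion and Future Work

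We have determined the cost of not knowing how many people will follow an evacuation plan, for divisible flows with waiting and optimal timing. With one habit, the worst-case ratio is exactly the golden ratio, and it can be approached in polynomial time. With a single source, a single sink and a shortest path habit, one coin toss reduces it to $4/3$. With $k\ge5$ habits it is exactly $2-1/k$. The following problems remain open.

- Close the gaps in Theorem 6 for $k=2,3,4$.
- Decide whether Theorem 4 extends to several sources.
- Find the optimal ratio when each source has its own unknown compliance.
- Find the optimal ratio when disobedient people also ignore the timing, or when waiting room at the nodes is limited.
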